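\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathrm{e}}

\title{Exponential convergence in the training dataset size: The sharp law for identifying analytic differential equations with operator networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the experiments that introduced DeepONet, the test error initially fell exponentially with the amount of training data, at a speed depending on the number $N$ of input functions and the number $P$ of output locations per function. We prove a law of this kind for nonlinear operators and show that it is optimal. We consider a forced dynamic system that contains an unknown analytic function of $d$ variables, observed at random times under random inputs. An operator network with a recurrent branch is trained on the mean squared error, weighted exponentially in time. With high probability, \emph{every} stationary point of this nonconvex loss has maximum test error of order $\exp(-c\min\{(NP)^{1/d},N^{1/(d-1)}\})$. The bound depends neither on the width of the network nor on the dimension of the input space, which may be infinite, and it is reached after logarithmically many convex steps. No stable method needs fewer data, up to constant factors. Kernel methods and all other linear methods can be limited to $\exp(-C\log^2(NP))$. For a pendulum with an unknown restoring force, and for a diffusion-reaction equation with an unknown reaction term, our rate is $\ee^{-cNP}$.
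\end{abstract}

\section{Introduction}

Neural networks can approximate any continuous nonlinear operator on a compact set \cite{chen}, but this says nothing about the amount of data needed to learn one. When Lu, Jin and Karniadakis introduced DeepONets \cite{lu}, they reported a surprising experimental answer: for forced differential equations and moderate datasets, the test error decreased \emph{exponentially} with the dataset size. The speed depended both on the number of input functions and on the number of points at which each output was sampled, and additional points eventually stopped helping. They left these observations unexplained. Here we determine how fast such operators can be learned from data of this form.

We first fix some notation. Let $G$ be the operator that maps an input signal $u$ on $[0,1]$ to the solution $s:[0,1]\to\R^K$ of
\begin{equation}\label{eq:ode}
\frac{ds}{dx}=g_0(s,u,x)+B(s,u,x)\,f(z),\qquad s(0)=s_0 .
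\end{equation}
The functions $g_0$ and $B$ are known, $z$ consists of $d$ of the $K+2$ variables $(s,u,x)$, and $f$ is an unknown analytic function. If nothing is known about the right-hand side, we take $g_0=0$, $B=I$ and $d=K+2$. A training dataset consists of triplets $(u_i,y_{ij},G(u_i)(y_{ij}))$, with $N$ random inputs $u_i$ and $P$ random locations $y_{ij}$ for each. We allow $P=1$, in which case every trajectory is seen only once. Our main result is the following; the assumptions are given in Section~\ref{sec:method}.

\begin{theorem}[\textbf{Sharp law for the dataset size}]\label{thm:main}
Fix $A>1$, let $\eps$ be small, and suppose that the training outputs are accurate to $\eps^A$. Up to constant factors, the conditions
\begin{equation}\label{eq:law}
NP\gtrsim\log^{d}(1/\eps)\qquad\text{and}\qquad N\gtrsim\log^{d-1}(1/\eps)
\end{equation}
are sufficient and necessary for learning $G$ with error $\eps$:
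\begin{enumerate}
\item[(a)] If they hold with a large constant, then with probability at least $1-C\ee^{-cN}$, every stationary point of the loss \eqref{eq:loss} has error at most $\eps$ for all inputs $u$ and all locations $y$.
\item[(b)] If one of them fails with a small constant, then no method has root mean squared error $\eps$ with probability $1/2$ for every system in a full class, even if it chooses its training points adaptively.
\end{enumerate}
\end{theorem}

The total error of a network is usually divided into approximation, optimization and generalization errors. Part (a) controls all three, since it concerns stationary points and not only global minimizers. The first condition in \eqref{eq:law} says that input functions and output locations are interchangeable. The second says that this ends at $P\approx\log(1/\eps)$, after which only new input functions help.

Exponential convergence of DeepONets with respect to the network \emph{size} is known for elliptic equations \cite{marcati}. With respect to the \emph{data}, the available rates for nonlinear operators on infinite-dimensional input spaces are algebraic \cite{lmk,adcock}; see the survey \cite{tour}. Efficient approximability by networks does not by itself give more than the Monte Carlo rate \cite{grohs}. Stretched exponential rates in the data have been proved for \emph{linear} elliptic solution operators when whole solutions are observed \cite{schafer,boulle}, and for kernel regression when the inputs depend on finitely many parameters \cite{alberti}. In system identification, finitely many generic experiments determine an analytic model with finitely many parameters \cite{sontag,alberti2,oneshot}, and identifiability and entropy bounds for classes of ODEs are given in \cite{pan}. The loss of a neural ODE \cite{node} can have a very irregular landscape \cite{ko}, and global convergence has been proved in the kernel regime \cite{gao}. Theorem~\ref{thm:linear} below shows that kernel methods cannot give exponential convergence in our setting. To our knowledge, Theorem~\ref{thm:main} is the first exponential rate in the dataset size for a nonparametric class of nonlinear operators on an infinite-dimensional input space.

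The proof uses several older ideas. The exponential weight in time is Bielecki's \cite{bielecki}, and related weights are used for training physics-informed networks \cite{wang}. In our problem it gives a global form of the tangential cone condition of regularization theory \cite{hanke,kaltenbacher}. This condition concerns the expected loss, and transferring it to the training loss by concentration gives only an algebraic error. To go further we prove that the maximum error is bounded by the training error raised to a power \emph{arbitrarily close to one}. This rests on an infinite-dimensional inequality of Remez type, in the spirit of \cite{brudnyi,nsv}, and on a covering argument similar to that of \cite{yomdin}.

Section~\ref{sec:method} describes the networks, the data and the loss. Section~\ref{sec:theory} states the upper and lower bounds. Section~\ref{sec:examples} applies them to the test problems of \cite{lu}, including the diffusion-reaction equation, and Section~\ref{sec:conc} concludes. The proofs are in the appendices.

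\section{Methodology}\label{sec:method}

\subsection{Operator networks with a recurrent branch}

Let $Q_0\subset\R^{K+2}$ be a compact box and $Q\subset\R^d$ its projection to the variables $z$. We assume that $g_0$ and the $K\times K'$ matrix $B$ are real analytic near $Q_0$, and that $B$ has rank $K'$ on $Q_0$. For fixed $\rho,M>0$, let $\A$ be the set of functions $f:Q\to\R^{K'}$ that extend holomorphically to the complex $\rho$-neighborhood $\Omega$ of $Q$, with $|f|\le M$ there.

The model class is any convex set $\F\subset\A$, closed in $C(Q)$, such that $(s,u,x)$ stays in $Q_0$ for all $f\in\F$ and all inputs of Section~\ref{sec:data}. We write $G_f$ for the solution operator of \eqref{eq:ode}, and $z_f$ for the variables $z$ along the solution. Examples of $\F$ are networks $f=\sum_ja_j\psi_j$ with fixed analytic hidden units $\psi_j$ and convex constraints on the weights $a_j$, or the closure of all $\tanh$ networks of arbitrary width that obey given bounds.

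The operator $G_f$ is a continuous-depth residual network driven by $u$, and it depends nonlinearly on $f$. It can be written as a DeepONet. The branch net interpolates $u$ from $m$ Chebyshev sensors, runs the residual network, and returns the states at the $m$ Chebyshev points. The trunk net returns the Lagrange polynomials at $y$. Since inputs and outputs are uniformly analytic, this changes $G_f$ by $O(\ee^{-cm})$. We analyze $G_f$ itself.

\subsection{Data generation}\label{sec:data}

The inputs are
\[
u(x)=\sum_{j\ge1}\xi_j\varphi_j(x).
\]
The real functions $\varphi_j$ are holomorphic and bounded by $C_0\ee^{-c_0j}$ on a fixed complex neighborhood of $[0,1]$. The $\xi_j\in[-1,1]$ are independent, and the logarithm of the density of $\xi_j$ is Lipschitz with constant $C_0j^2$.

This includes the Chebyshev polynomials with uniform coefficients used in \cite{lu}. The other input space of \cite{lu} is the Gaussian random field with kernel $\exp(-|x_1-x_2|^2/2l^2)$. It equals
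\[
\sum_{j\ge1}\gamma_j\,\ee^{-x^2/2l^2}\frac{(x/l)^{j-1}}{\sqrt{(j-1)!}}
\]
with independent standard normal $\gamma_j$. It satisfies our assumptions, with $\xi_j=\gamma_j/(Rj)$, after conditioning on the event that $|\gamma_j|\le Rj$ for all $j$. For $R\ge1$ this event has probability at least $1-3\ee^{-R^2/2}$.

We regard outputs as functions of $(\xi,y)\in\Xi=[-1,1]^{\mathbb N}\times[0,1]$. Let $\mu$ be the law of $(\xi,y)$, with $y$ uniform and independent of $\xi$. We write $\|\cdot\|_\infty$ for the maximum over $\Xi$ and $\|\cdot\|_2$ for the norm of $L^2(\mu)$.

To identify $f$, the inputs must move $z$ in all $d$ directions. We need this at only one point. Fix indices $j_1,\dots,j_{d-1}$ and a number $a_0>0$.

\begin{definition}[\textbf{Excitation}]
Let $\Delta_f=\det(\partial_yz_f,\partial_{\xi_{j_1}}z_f,\dots,\partial_{\xi_{j_{d-1}}}z_f)$. We call $f\in\F$ excited if $\|\Delta_f\|_\infty\ge a_0$. We call $\F$ full if it contains a set $f_0+r_0\A$, with $r_0>0$, all of whose elements are excited.
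\end{definition}

Fullness is used only for lower bounds. The true system $f_*\in\F$ is assumed to be excited, and we abbreviate $G_*=G_{f_*}$ and $z_*=z_{f_*}$. We draw inputs $u_1,\dots,u_N$ and uniform locations $y_{ij}$, $j=1,\dots,P$, all independently. The training outputs are any vectors $Y_{ij}$ with
\[
|Y_{ij}-G_*(u_i)(y_{ij})|\le\delta .
\]
The tolerance $\delta\ge0$ covers the error of a numerical solver. It also covers networks of finite width: if the true nonlinearity is only close to an element of $\F$, the difference can be counted as a data error.

\subsection{Training}

For a fixed $\lambda>0$ we use the loss
\begin{equation}\label{eq:loss}
\Loss(f)=\|G_f-Y\|_{\tr}^2,\qquad \|v\|_{\tr}^2=\frac1{NP}\sum_{i,j}\ee^{-2\lambda y_{ij}}|v(u_i)(y_{ij})|^2 .
\end{equation}

\begin{definition}[\textbf{Stationary point}]
We call $f\in\F$ $\gamma$-stationary if the directional derivatives satisfy $\Loss'(f)(\tilde f-f)\ge-\gamma$ for all $\tilde f\in\F$, and stationary if this holds with $\gamma=0$.
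\end{definition}

Every local minimizer is stationary. Below, $C$ and $c$ are positive constants that may change from line to line. They depend on the fixed data of this section and on the exponents $\theta$ and $A$ in the statements. They do not depend on $N$, $P$, $\delta$, $\gamma$, $f_*$ or the choice of $\F$.

\section{Number of training data for identifying nonlinear dynamic systems}\label{sec:theory}

The amount of information in the dataset is measured by
\[
k=\min\{(NP)^{1/d},\,N^{1/(d-1)}\}\quad\text{if }d\ge2,\qquad k=NP\quad\text{if }d=1 .
\]
We first bound the maximum test error of every network by its training error.

\begin{theorem}[\textbf{Generalization}]\label{thm:gen}
Let $0<\theta<1$. With probability at least $1-C\ee^{-cN}$, all $f\in\F$ satisfy
\[
\|G_f-G_*\|_\infty\le C\big(\|G_f-G_*\|_{\tr}+\ee^{-ck}\big)^{\theta}.
\]
\end{theorem}

\begin{theorem}[\textbf{Optimization}]\label{thm:opt}
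There is a constant $\lambda_0$ with the following property. Let $\lambda\ge\lambda_0$ and $0<\theta<1$. With probability at least $1-C\ee^{-cN}$, for all $\gamma\ge0$, every $\gamma$-stationary point $f$ satisfies
\begin{equation}\label{eq:opt}
\|G_f-G_*\|_\infty\le C\big(\ee^{-ck}+\delta+\sqrt\gamma\big)^{\theta}.
\end{equation}
On the same event, from any starting point, at most $C$ conditional gradient steps followed by $C\log(1+k)$ Gauss--Newton steps give an $f$ that satisfies \eqref{eq:opt} with $\gamma=0$. Each step is a convex problem.
\end{theorem}

\begin{proof}
Theorems~\ref{thm:gen} and \ref{thm:opt} are proved in Appendix~\ref{app:upper}.
\end{proof}

By Lemma~\ref{lem:est}(c), $f$ itself is also recovered on all of $Q$ at an exponential rate. By Gronwall's inequality, the network is then exponentially accurate for out-of-distribution inputs, even discontinuous ones, as long as the trajectories stay in $Q_0$.

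Next we show that $k$ cannot be improved.

\begin{theorem}[\textbf{Lower bound}]\label{thm:lower}
Let $\F$ be full, $A\ge1$, and $\eps$ small. Consider a method that queries $N$ inputs at $P$ locations each, possibly adaptively and at random. Suppose that for every $f\in f_0+r_0\A$ and all data errors bounded by $\eps^A$, it returns $\widehat G$ with $\|\widehat G-G_f\|_2\le\eps$ with probability at least $1/2$. Then
\[
N\min\{P,\log(1/\eps)\}\ge c\log^d(1/\eps).
\]
Moreover, for any $NP$ fixed training points there are $f,\tilde f\in f_0+r_0\A$ with exactly the same outputs at these points and $\|G_f-G_{\tilde f}\|_2\ge\exp(-C(NP)^{1/d})$.
\end{theorem}

Theorem~\ref{thm:main} follows from Theorem~\ref{thm:opt}, with $\delta=\eps^A$ and $1/A<\theta<1$, and from Theorem~\ref{thm:lower}.

The nonlinear dependence of the trained network on the data is essential. Kernel regression, random features, polynomial least squares and networks in the tangent kernel regime are linear in the $n=NP$ scalar training outputs. Their prediction therefore lies in a space of dimension at most $n$ that does not depend on $f$.

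\begin{theorem}[\textbf{Linear methods}]\label{thm:linear}
Consider $s'=(2+u)\,s\,f(x)$, $s(0)=1$, with $\F=\A$ and $M=1$. Let $\varphi_j(x)=2^{-j}T_{j-1}(2x-1)$, where $T_j$ are the Chebyshev polynomials, and let the $\xi_j$ be uniform. If $\mathcal H\subset L^2(\mu)$ is a random subspace of dimension at most $n$, $n\ge2$, whose law does not depend on $f$, then
\[
\sup_{f\in\F}\E\operatorname{dist}(G_f,\mathcal H)^2\ge\exp(-C\log^2n).
\]
\end{theorem}

\begin{proof}
Theorems~\ref{thm:lower} and \ref{thm:linear} are proved in Appendix~\ref{app:lower}.
\end{proof}

For this system $d=1$ and $\Delta_f\equiv1$, so Theorem~\ref{thm:opt} gives the error $C\ee^{-cn}$ from the same exact data.

\section{Examples}\label{sec:examples}

We check the assumptions for the test problems of \cite{lu}. We use either input space of Section~\ref{sec:data}, with at least two terms, and let $U$ be a bound for $|u|$. In both spaces $\varphi_1(0)\ne0$ and $W=(\varphi_1\varphi_2'-\varphi_2\varphi_1')(0)\ne0$. The initial state is zero, and $M$ is large. Table~\ref{tab:rates} lists the results.

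\begin{table}[htbp]
\centering
\caption{\textbf{Order of the maximum test error at every stationary point, for exact data.}}
\label{tab:rates}
\begin{tabular}{llcl}
\toprule
Problem & Unknown & $d$ & Error bound\\
\midrule
$s'=f(s)+u$ & $f(s)$ & 1 & $\ee^{-cNP}$\\
$s'=f(s,u,x)$ & whole right-hand side & 3 & $\exp(-c\min\{(NP)^{1/3},N^{1/2}\})$\\
Pendulum & restoring force & 1 & $\ee^{-cNP}$\\
Diffusion-reaction & reaction term & 1 & $\ee^{-cNP}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Scalar dynamic systems}

The equation $s'=f(s)+u$ includes the antiderivative ($f=0$) and the Riccati equation ($f=-s^2$). The latter can blow up unless $U<\pi^2/4$, so we assume $U_1=U+\kappa<\pi^2/4$ for some $\kappa>0$. Let
\[
Q=[-\sqrt{U_1}\tan\sqrt{U_1},\,U_1],\qquad \F=\{f\in\A:-s^2-\kappa\le f(s)\le\kappa\text{ on }Q\}.
\]
By comparison, all solutions stay in $Q$. At $y=0$ we have $\Delta_f=f(0)+u(0)$, so every $f$ is excited with $a_0=|\varphi_1(0)|$.

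If the whole right-hand side is unknown, take $Q=[-M_0,M_0]\times[-U,U]\times[0,1]$ and
\begin{equation}\label{eq:class}
\F=\{f\in\A:|f|\le M_0\text{ on }Q\}.
\end{equation}
At $\xi=0$ we have $\partial_{\xi_j}s(y)=\int_0^yH(y,t)\varphi_j(t)\,dt$, with a smooth kernel satisfying $H(0,0)=\partial_uf(0,0,0)$. Hence
\[
\pm\Delta_f=\int_0^yH(y,t)\big(\varphi_1(t)\varphi_2(y)-\varphi_2(t)\varphi_1(y)\big)dt=\tfrac12W\,\partial_uf(0,0,0)\,y^2+O(y^3).
\]
Thus $f$ is excited, for some $a_0$, whenever $\partial_uf(0,0,0)\ne0$. In this case additional locations stop helping at $P\approx\sqrt N$.

\subsection{Forced pendulum}

Let $s_1'=s_2$ and $s_2'=f(s_1)+u$, where the true force is a multiple of $\sin s_1$. Here $B=(0,1)^T$. With the class \eqref{eq:class}, both components stay in $Q=[-M_0-U,M_0+U]$, for any $U$. Since $\Delta_f=s_2=(f(0)+u(0))y+O(y^2)$ uniformly in $f$, all systems are excited with a common $a_0$.

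\subsection{Diffusion-reaction equation}

Finally, let $G_f$ map the source $u$ to the solution of
\begin{equation}\label{eq:pde}
s_t=Ds_{xx}+f(s)+u(x),\qquad (x,t)\in[0,1]^2,
\end{equation}
with $D>0$ and zero initial and boundary values. Let $Q=[-M_0-U,M_0+U]$, and let $\F$ be a closed convex subset of \eqref{eq:class}. By the maximum principle the solutions stay in $Q$. The reaction term $0.01s^2$ of \cite{lu} is included if $U\le M_0=25$. The locations $y=(x,t)$ are uniform on the square, and the weight in \eqref{eq:loss} is $\ee^{-2\lambda t}$.

\begin{theorem}\label{thm:pde}
For equation \eqref{eq:pde}, Theorems~\ref{thm:main}--\ref{thm:lower} hold with $d=1$ and $k=NP$. No excitation assumption is needed.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:pde}.
\end{proof}

The convergence is thus exponential in $P$, with a coefficient proportional to $N$, and conversely. This agrees qualitatively with the initial range of the experiments in \cite[Section 4.3]{lu}.

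\section{Conclusion}\label{sec:conc}

We have determined, up to constant factors, how many input functions and output locations are needed to identify an analytic dynamic system. The error decreases exponentially, and the exponent is set by the number of variables in the unknown part of the equation, not by the dimension of the input space. With an exponential weight in time, every stationary point of the training loss attains this rate, while linear methods in general cannot.

The results have limits. They concern a recurrent branch net and observations of the full state. They do not show that the fully-connected networks of \cite{lu} converge exponentially, and the errors reported there become algebraic for large datasets. Our constants deteriorate quickly with the Lipschitz constant of the system, and Gaussian inputs are truncated. Hidden states, long time horizons, and PDEs with unknown terms of several variables remain open.

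\appendix

\section{Notation and classical results}\label{app:facts}

We write $|E|$ for Lebesgue measure, and $\Pi_q$ for the $\R^{K'}$-valued polynomials on $\R^d$ of degree at most $q$ in each variable. We put
\[
\|v\|_\lambda=\|\ee^{-\lambda y}v\|_2,\qquad Jv(\xi,y)=\int_0^y|v(\xi,t)|\,dt .
\]
Young's convolution inequality gives
\begin{equation}\label{eq:young}
\|Jv\|_\lambda\le\|v\|_\lambda/\lambda .
\end{equation}
A statement with probability $1-C\ee^{-cN}$ is empty for bounded $N$, so we may assume that $N$ is large. Besides the inequalities of Hoeffding and McDiarmid, we use the following facts.

\begin{enumerate}
\item[(F1)] (Bernstein.) Every $h\in2\A$ is within $C\ee^{-cq}$ of $\Pi_q$ in $C(Q)$. Every $p\in\Pi_q$ satisfies $\sup_\Omega|p|\le C\ee^{Cq}\|p\|_{C(Q)}$.
\item[(F2)] (Interpolation.) On a fixed box, $\|v\|_{C^j}\le C\|v\|_{C^0}^{1-j/l}\|v\|_{C^l}^{j/l}$ for $j<l$.
\item[(F3)] (Vapnik--Chervonenkis; \cite[Chapters 2--4]{devroye}.) Let $X_1,\dots,X_n$ be independent. Consider all unions $E$ of $2K$ sets $\{v>0\}$, with $v$ in a vector space of functions of dimension at most $V\le n$. With probability at least $1-\ee^{-2nt^2}$,
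\[
\sup_E\Big|\frac1n\sum_i\big(1_E(X_i)-\mathbb P(X_i\in E)\big)\Big|\le C\sqrt{(V/n)\log(\ee n/V)}+t .
\]
The usual proof, by symmetrization, Sauer's lemma and bounded differences, does not require identical distributions.
\item[(F4)] (Wongkew \cite{wongkew}.) Let $Z$ be the real zero set of a nonzero polynomial on $\R^d$ of degree at most $2dq$. If $r\le1$ and $qr\le1$, the points of $Q$ within distance $\sqrt d\,r$ of $Z$ have volume at most $Cqr$.
\end{enumerate}

\section{Propagation of smallness in the input space}\label{app:small}

We count $y$ as the coordinate with index $0$, and use the norm $\|\zeta\|=\sum_{j\ge0}\ee^{-c_0j}|\zeta_j|$ on complex sequences. The set $\Xi$ is compact in this norm. We call a family of vector-valued functions on $\Xi$ \emph{regular} if its members extend holomorphically, with a common bound, to the complex $r$-neighborhood of $\Xi$ for a common $r>0$.

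\begin{lemma}\label{lem:small}
For a regular family and $0<\alpha<1$ there is $\theta(\alpha)\in(0,1)$ such that every member $F$ and every $\eta>0$ satisfy
\[
\mu(|F|\le\eta)\ge\alpha\quad\Longrightarrow\quad\|F\|_\infty\le C\eta^{\theta(\alpha)} .
\]
Moreover, $\theta(\alpha)\to1$ as $\alpha\to1$.
\end{lemma}

Functions of finitely many coordinates are a special case. So the lemma also holds on a box in $\R^d$ with normalized Lebesgue measure.

\begin{proof}
We normalize the common bound to $1$ and assume $\eta<1$.

\emph{One variable.} Let $\phi$ be holomorphic with $|\phi|\le1$ on the disk $|\zeta|<\varrho$, where $\varrho>1$. Suppose that $|\phi|\le\eta$ on a closed set $E\subset[0,1]$ of positive measure. The average of the Green function,
\[
v(\zeta)=\frac1{|E|}\int_E\log\frac{|\varrho^2-\zeta t|}{\varrho|\zeta-t|}\,dt,
\]
is continuous, harmonic off $E$, and zero on the circle. We have $v(0)\ge\log\varrho$. The integrand is at most $\log(2\varrho/|\zeta-t|)$, so $v\le v_1:=\log(4\ee\varrho/|E|)$. The maximum principle off $E$ gives $\log|\phi|\le(v/v_1)\log\eta$. Hence
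\begin{equation}\label{eq:one}
|\phi(0)|\le\eta^{\vartheta},\qquad\vartheta=\frac{\log\varrho}{\log\varrho+\log(4\ee/|E|)} .
\end{equation}

\emph{One block of variables.} Let $m$ coordinates range over a box of diameter at most $r/\varrho$, with the other coordinates fixed. Give the box the conditional law induced by $\mu$. Let $\Lambda$ bound the Lipschitz constant of the log-density along segments parametrized by $[0,1]$. Suppose that $|F|\le\eta$ with probability at least $\beta$.

Take polar coordinates about any point $X$ of the box. On the segment from $X$ to a boundary point, the conditional density is proportional to $t^{m-1}\ee^{\psi(t)}$, $0\le t\le1$, with $\psi$ $\Lambda$-Lipschitz. This density is at most $7(m+\Lambda)$. Indeed, let $\ell=1/(2m+2\Lambda)$ and $t_0\in[0,1]$. On $[t_0,t_0+\ell]$, or on $[1-\ell,1]$ if $t_0>1-\ell$, the density is at least $\ee^{-1/2}/2$ times its value at $t_0$.

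On some segment the event $|F|\le\eta$ has conditional probability at least $\beta$. Therefore \eqref{eq:one} applies with $|E|\ge\beta/(7(m+\Lambda))$, and gives $|F(X)|\le\eta^\vartheta$ for every $X$ in the box, where
\begin{equation}\label{eq:block}
\vartheta>0,\qquad 1-\vartheta\le\frac{\log(28\ee(m+\Lambda)/\beta)}{\log\varrho}.
\end{equation}

\emph{All variables.} Fix a large integer $i_0$ and a small $\tau>0$. The first block consists of the coordinates $j<2^{i_0}$. A \emph{cell} is the subset of $\Xi$ obtained by restricting the first block to a box of diameter at most $\tau$. The later blocks are $2^i\le j<2^{i+1}$, for $i\ge i_0$. For block $i$ we have $m+\Lambda\le C8^i$, and we may take $\log\varrho\ge c2^i$.

Suppose that $E_0=\{|F|\le\eta\}$ has conditional probability at least $\alpha'$ in a cell. Assign $\beta=\alpha'/4$ to the first block and $\beta=\alpha'2^{-i-2}$ to block $i$. Inductively, let $E_{l+1}$ be the set of values of the blocks after the first $l+1$ for which the section of $E_l$ has probability at least the current $\beta$. The $\beta$'s sum to at most $\alpha'/2$. By Fubini's theorem each $E_l$ has probability at least $\alpha'/2$, and is thus nonempty.

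Apply the block estimate repeatedly. Whenever the remaining blocks lie in $E_l$, we get $|F|\le\eta^{\theta'}$ for all values of the first $l$ blocks in the cell. Here $\theta'$ is the product of all the exponents $\vartheta$. Letting $l\to\infty$ and using continuity, we get $|F|\le\eta^{\theta'}$ on the whole cell. By \eqref{eq:block},
\[
\sum(1-\vartheta)\le C\,\frac{i_0+\log(1/\alpha')}{\log(r/\tau)}+C\sum_{i\ge i_0}\frac{i+\log(1/\alpha')}{2^i}.
\]
So $\theta'>0$ for every $\alpha'>0$. For $\alpha'=1/2$, we can make $\theta'$ arbitrarily close to $1$ by choosing first $i_0$ large and then $\tau$ small.

Finally, divide $\Xi$ into finitely many cells, each of positive measure. If $\alpha$ is close enough to $1$, every cell has $\alpha'\ge1/2$, which proves the last assertion. For general $\alpha$, some cell has $\alpha'\ge\alpha$. The resulting bound passes to all other cells along finite chains of overlapping cells, losing a fixed positive power at each step.
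\end{proof}

A complex perturbation $\zeta$ of $\xi$ changes $u$ by at most $C_0\|\zeta\|$ near $[0,1]$. By Gronwall's inequality, the perturbed solution stays within $C\|\zeta\|$ of the real one, hence in the domain of holomorphy of \eqref{eq:ode} if $\|\zeta\|$ is small. It depends holomorphically on $\zeta$, and it continues to nearby complex $y$ by Cauchy's existence theorem. Therefore the families $G_f$, $\Delta_f$ and $h\circ z_f$, for $f\in\F$ and $h\in2\A$, are regular.

\section{Upper bounds for dynamic systems}\label{app:upper}

Write $g_f=g_0+Bf$. The derivative $w=G_f'h$ of $G_f$ in the direction $h$ solves
\begin{equation}\label{eq:lin}
w'=\partial_sg_f\,w+B\,h(z_f),\qquad w(0)=0,
\end{equation}
with coefficients evaluated along $G_f(u)$. This defines a linear map on all continuous $h$. For $h\in2\A$ the functions $w$ form a regular family.

\begin{lemma}\label{lem:occ}
Let $f$ be excited and $\beta>0$. There are a set $R\subset\Xi$ with $\mu(R)\ge1-\beta$ and a constant $C_\beta$, independent of $f$, such that:
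\begin{enumerate}
\item[(a)] the measure $\nu(E)=\mu(R\cap z_f^{-1}(E))$ satisfies $\nu(E)\le C_\beta|E|$;
\item[(b)] for every $\xi$ and every cube $I$ of side $r$, $|\{y:(\xi,y)\in R,\ z_f(\xi,y)\in I\}|\le C_\beta r$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\mu(|\Delta_f|\le a)\ge\beta$, Lemma~\ref{lem:small} gives $a_0\le Ca^{\theta(\beta)}$. This is false for small $a=a(\beta)$, so we can take $R=\{|\Delta_f|>a\}$.

Fix all coordinates except $(y,\xi_{j_1},\dots,\xi_{j_{d-1}})$. The first and second derivatives of $z_f$ in these $d$ variables are bounded. Thus on $R$ the Jacobian matrix has smallest singular value at least $ca$. Cut the range of the $d$ variables into a bounded number of boxes, on each of which the Jacobian matrix varies by at most $ca/2$. On a box that meets $R$, we have $|z_f(X)-z_f(X')|\ge(ca/2)|X-X'|$. Both claims follow by summing over the boxes, since the $d$ variables have a bounded density.
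\end{proof}

\begin{lemma}\label{lem:est}
There are constants $b>0$ and $C_1$, independent of $\lambda$, with the following properties. Let $f,\tilde f\in\F$, $h=\tilde f-f$ and $e=G_{\tilde f}-G_f$. Then:
\begin{enumerate}
\item[(a)] $\|e\|_\infty\le C\|h\circ z_f\|_\infty$, and $\|G_f'v\|_\infty\le C\|v\circ z_f\|_\infty$ for every continuous $v$;
\item[(b)] $|e-G_f'h|\le C\|h\|_{C^1(Q)}\,Je\le C_1Je$ at every point of $\Xi$;
\item[(c)] if $f$ or $\tilde f$ is excited, then $\|h\|_{C^1(Q)}\le C\|e\|_2^{\,b}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $s$ and $\tilde s$ be the two solutions. Suppressing $u$ and $x$, we have
\begin{equation}\label{eq:diff}
e'=g_{\tilde f}(\tilde s)-g_{\tilde f}(s)+(Bh)(s).
\end{equation}
Gronwall's inequality, applied to \eqref{eq:diff} and \eqref{eq:lin}, gives (a). We also have
\[
e'=g_f(\tilde s)-g_f(s)+(Bh)(\tilde s)=\partial_sg_f(s)\,e+(Bh)(s)+O(|e|^2)+O(\|h\|_{C^1}|e|),
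\]
and $|e|\le C\|h\|_{C^1}$ by (a). Subtracting \eqref{eq:lin} and using Gronwall's inequality gives (b).

For (c), by symmetry let $f$ be excited. Since $\mu(|e|\le2\|e\|_2)\ge3/4$, Lemma~\ref{lem:small} gives $\|e\|_\infty\le C\|e\|_2^{\,c}$. By (F2), $\|e'\|_\infty\le C\|e\|_\infty^{1/2}$. Since $B$ has a bounded left inverse, \eqref{eq:diff} shows that $|h|\le C\|e\|_\infty^{1/2}$ on $z_f(\Xi)$. This set has volume at least $c$, by Lemma~\ref{lem:occ}(a) with $\beta=1/2$. Lemma~\ref{lem:small} on $Q$, followed by (F2), gives (c).
\end{proof}

In particular, if $f$ or $\tilde f$ equals $f_*$, then
\begin{equation}\label{eq:super}
\|e-G_f'h\|_\infty\le C\|e\|_\infty^{1+b}.
\end{equation}
The gain $b$ may be very small. This is why we need exponents $\theta$ close to $1$.

We now study the linearized problem at $f_*$. The next lemma uses only the randomness of the locations.

\begin{lemma}\label{lem:loc}
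For $\beta>0$ there is $c_1>0$ such that the following holds for each integer $0\le q\le c_1(NP)^{1/d}$. With probability at least $1-C\ee^{-cNP}$, for all $h\in2\A$, the function $w=G_*'h$ satisfies
\[
\frac1N\sum_{i=1}^N\big|\{y:|w(u_i)(y)|>\eta\}\big|\le\beta,\qquad\text{where }\eta=C\big(\|w\|_{\tr}+\ee^{-cq}\big).
\]
\end{lemma}

\begin{proof}
Condition on the inputs. The $n=NP$ points $(i,y_{ij})$ are then independent. For $p\in\Pi_q$ and $t\in\R$, let $E_{p,t}$ be the set of $(i,y)$ at which some component of $G_*'p(u_i)(y)$ exceeds $t$ in absolute value. Fact (F3) applies to these sets with $V=K'(q+1)^d+1$. For small $c_1$ and large $n$, with probability at least $1-\ee^{-cn}$, the empirical frequency of every $E_{p,t}$ is within $\beta/2$ of its mean.

Given $h$, use (F1) and Lemma~\ref{lem:est}(a) to choose $p$ with $\|w-G_*'p\|_\infty\le\eps_q:=C\ee^{-cq}$. Let $t=\ee^\lambda\sqrt{2/\beta}\,\|w\|_{\tr}+\eps_q$. By Chebyshev's inequality, $E_{p,t}$ has empirical frequency at most $\beta/2$, hence mean at most $\beta$. Outside $E_{p,t}$ we have $|w|\le\sqrt K\,t+\eps_q$.
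\end{proof}

The following lemma is the main step. Its three parts pass from the training points to the training trajectories, then to most inputs, and then to all inputs.

\begin{lemma}\label{lem:key}
Let $0<\theta<1$. With probability at least $1-C\ee^{-cN}$, all $h\in2\A$ satisfy
\[
\|G_*'h\|_\infty\le C\big(\|G_*'h\|_{\tr}+\ee^{-ck}\big)^\theta .
\]
\end{lemma}

\begin{proof}
Let $\theta_1=\theta^{1/3}$. Choose $\beta$ so small that Lemma~\ref{lem:small} with $\alpha=1-4\beta$ gives an exponent at least $\theta_1$, both on $\Xi$ and on $[0,1]$. Take $R$ and $\nu$ from Lemma~\ref{lem:occ} for $f_*$ and this $\beta$. Let $r=C_2/k$ and $q=\lfloor c_2k\rfloor$. We will choose first $C_2$ large and then $c_2$ small. Since $k\ge N^{1/d}$, we may assume $r\le1$.

\emph{Step 1: $h$ is small on most training trajectories.} Since $k\le(NP)^{1/d}$, we can apply Lemma~\ref{lem:loc} with $\beta^2$ in place of $\beta$. Let $w=G_*'h$, and let $\eta$ be as in that lemma. We may assume $\eta\le1$, since $w$ is bounded.

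By Markov's inequality, all but $\beta N$ indices $i$ satisfy $|\{y:|w(u_i)(y)|>\eta\}|\le\beta$. We call these indices good. For a good index, Lemma~\ref{lem:small} gives $|w(u_i)|\le C\eta^{\theta_1}$ on all of $[0,1]$. Fact (F2) with large $l$ gives $|w(u_i)'|\le C\eta^{\theta_1^2}$. By \eqref{eq:lin}, $|h|\le C\eta^{\theta_1^2}$ along the whole $i$th trajectory.

Choose $p\in\Pi_q$ with $\|h-p\|_{C(Q)}\le C\ee^{-cq}\le C\eta$. Then all good trajectories lie in
\[
S=\{z\in\R^d:|p(z)|\le\eta_1\},\qquad\eta_1=C\eta^{\theta_1^2}.
\]

\emph{Step 2: $S$ contains $z_*$ with high probability.} Cover $Q$ by at most $Cr^{-d}$ disjoint half-open cubes $I$ of side $r$. Let $\xi^i$ be the coefficient sequence of $u_i$, and put
\[
\hat\nu(I)=\frac1N\sum_{i=1}^N\big|\{y:(\xi^i,y)\in R,\ z_*(\xi^i,y)\in I\}\big| .
\]
The summands are independent, have mean $\nu(I)$, and lie in $[0,C_\beta r]$ by Lemma~\ref{lem:occ}(b). So $\hat\nu(I)$ has variance at most $C_\beta r\,\nu(I)/N$. By the Cauchy--Schwarz inequality,
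\[
\E\sum_I|\hat\nu(I)-\nu(I)|\le C\big(r^{1-d}/N\big)^{1/2}\le\beta/2 .
\]
For $d\ge2$ the last inequality holds with large $C_2$, because $k^{d-1}\le N$. For $d=1$ it holds for large $N$. Changing one input changes the sum by at most $2/N$. By McDiarmid's inequality, with probability at least $1-\ee^{-cN}$,
\begin{equation}\label{eq:hist}
\sum_I|\hat\nu(I)-\nu(I)|\le\beta .
\end{equation}
This event does not depend on $h$.

Let $T$ be the union of the cubes that do not meet $S$. Good trajectories avoid $T$, so $\hat\nu(T)\le\beta$, and \eqref{eq:hist} gives $\nu(T)\le2\beta$. A point of $Q\setminus(S\cup T)$ lies in a cube that meets both $S$ and its complement. It is therefore within $\sqrt d\,r$ of the zero set of the nonzero polynomial $|p|^2-\eta_1^2$. By (F4) and Lemma~\ref{lem:occ}(a),
\[
\nu\big(Q\setminus(S\cup T)\big)\le CC_\beta\,qr\le CC_\beta\,c_2C_2\le\beta
\]
for small $c_2$. Together with $\mu(R)\ge1-\beta$, this gives $\mu(z_*\in S)\ge1-4\beta$.

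\emph{Step 3: all inputs.} We have shown that $|h\circ z_*|\le C\eta^{\theta_1^2}$ on a set of measure at least $1-4\beta$. Lemma~\ref{lem:small} gives $\|h\circ z_*\|_\infty\le C\eta^{\theta}$, and Lemma~\ref{lem:est}(a) completes the proof.
\end{proof}

For the rest of this appendix, $e=e_f=G_f-G_*$. We need one coarse estimate. For each fixed $\tau>0$, with probability at least $1-C\ee^{-cN}$,
\begin{equation}\label{eq:lln}
\big|\|v\|_{\tr}-\|v\|_\lambda\big|\le\tau\qquad\text{for all }v\in\{e_f,\,Je_f:f\in\F\}.
\end{equation}
Indeed, for fixed $v$, $\|v\|_{\tr}^2$ is an average of $N$ independent bounded variables with mean $\|v\|_\lambda^2$, so Hoeffding's inequality applies. By Lemma~\ref{lem:est}(a), it suffices to treat a finite net of $\F$ in $C(Q)$. Its size is bounded independently of $\F$, because $\A$ is compact.

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Increasing $\theta$ strengthens the statement, so we assume $\theta(1+b)>1$. Lemma~\ref{lem:key} with $h=f-f_*$, combined with \eqref{eq:super}, gives
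\[
\|e\|_\infty\le C\big(\|e\|_{\tr}+\ee^{-ck}\big)^\theta+C\|e\|_\infty^{\theta(1+b)} .
\]
There is a constant $\eps_1>0$ such that the last term is at most $\|e\|_\infty/2$ when $\|e\|_\infty\le\eps_1$. By Lemma~\ref{lem:est}(a),(c) and \eqref{eq:lln}, $\|e\|_\infty\le C(\|e\|_{\tr}+\tau)^b$. Choose $\tau$ with $C(2\tau)^b\le\eps_1$. If $\|e\|_{\tr}\le\tau$, we absorb the last term. If $\|e\|_{\tr}>\tau$, the claim holds because $e$ is bounded.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Let $\lambda_0=2C_1$ and assume again $\theta(1+b)>1$. We work on the events of Theorem~\ref{thm:gen} and \eqref{eq:lln}, with $\tau$ small. We may assume $\delta+\sqrt\gamma\le\tau$, since otherwise \eqref{eq:opt} is trivial.

\emph{Stationary points.} Write $G_f'(f-f_*)=e+v$. By Lemma~\ref{lem:est}(b) and \eqref{eq:super},
\begin{equation}\label{eq:rem}
|v|\le C_1Je,\qquad\|v\|_\infty\le C\|e\|_\infty^{1+b}.
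\end{equation}
Stationarity in the direction of $f_*$ says that $2\langle G_f-Y,\,e+v\rangle_{\tr}\le\gamma$. Hence
\[
\|e\|_{\tr}^2\le\|e\|_{\tr}\big(\|v\|_{\tr}+\delta\big)+\delta\|v\|_{\tr}+\gamma/2,
\]
which implies
\begin{equation}\label{eq:stat}
\|e\|_{\tr}\le\|v\|_{\tr}+2\delta+\sqrt\gamma .
\end{equation}
We use \eqref{eq:stat} twice. With the first bound in \eqref{eq:rem}, and with \eqref{eq:lln} and \eqref{eq:young}, it gives
\[
\|e\|_\lambda\le C_1\|Je\|_\lambda+C\tau\le\tfrac12\|e\|_\lambda+C\tau .
\]
So $\|e\|_\infty\le C\tau^b$ by Lemma~\ref{lem:est}(a),(c). With the second bound in \eqref{eq:rem} and Theorem~\ref{thm:gen}, it gives
\[
\|e\|_\infty\le C\big(\ee^{-ck}+\delta+\sqrt\gamma\big)^\theta+C\|e\|_\infty^{\theta(1+b)} .
\]
For small $\tau$ the last term is absorbed, and \eqref{eq:opt} follows.

\emph{The algorithm.} By Lemma~\ref{lem:est}(a),(b), for $f,\tilde f\in\F$ and $0\le t\le1$,
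\[
\Loss(f+t(\tilde f-f))\le\Loss(f)+t\,\Loss'(f)(\tilde f-f)+Ct^2 .
\]
A conditional gradient step minimizes $\Loss'(f)(\tilde f-f)$ over $\tilde f\in\F$. If $f$ is not $\gamma_0$-stationary, the step $t=c\gamma_0$ lowers $\Loss$ by at least $c\gamma_0^2$. As in \cite{lacoste}, we reach a $\gamma_0$-stationary point $f^0$ in $C\gamma_0^{-2}$ steps.

Let $r_1$ be a small constant. By \eqref{eq:opt} and Lemma~\ref{lem:est}(c), $\|f^0-f_*\|_{C(Q)}\le r_1$ if $\gamma_0$ is a small constant, $\delta$ is small and $N$ is large. The last two conditions may be assumed as before. Let $f^{t+1}$ minimize the convex function
\[
f\mapsto\|G_{f^t}+G_{f^t}'(f-f^t)-Y\|_{\tr}\qquad\text{over }\{f\in\F:\|f-f^0\|_{C(Q)}\le r_1\}.
\]
All errors $E_t=\|G_{f^t}-G_*\|_\infty$ are at most $Cr_1$. Since $f_*$ is feasible, \eqref{eq:super} shows that the minimum is at most $\delta+CE_t^{1+b}$. By Lemma~\ref{lem:est}(c), $\|f^{t+1}-f^t\|_{C^1}\le C(E_t+E_{t+1})^b$. Lemma~\ref{lem:est}(b) then gives
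\[
\|G_{f^{t+1}}-G_*\|_{\tr}\le2\delta+C(E_t+E_{t+1})^{1+b}.
\]
Write $\theta(1+b)=1+2b'$. For small $r_1$, Theorem~\ref{thm:gen} yields
\[
E_{t+1}\le\max\big\{C(\ee^{-ck}+\delta)^\theta,\ E_t^{1+b'}\big\}.
\]
Since $E_0\le1/2$, the bound $C(\ee^{-ck}+\delta)^\theta$ is reached after $C\log(1+k)$ steps.
\end{proof}

\section{Lower bounds}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We combine Lemma~\ref{lem:est}(c) with the classical entropy and antipodal arguments \cite{kt,dhm}. By (F1), $f_0+p\in f_0+r_0\A$ for all $p\in\Pi_q$ with $\|p\|_{C(Q)}\le\varrho_q:=c\,\ee^{-Cq}$.

Let $L=\log(1/\eps)$. By Lemma~\ref{lem:est}(c), two such polynomials at distance at least $\eps'=C\eps^b$, with $C$ large, give operators at distance more than $2\eps$ in $L^2(\mu)$. By comparing volumes, the ball of radius $\varrho_q$ contains at least $(\varrho_q/\eps')^{\dim\Pi_q}$ points that are $\eps'$-separated. With $q=\lfloor cL\rfloor$ and $c$ small, we obtain at least $\exp(cL^{d+1})$ systems. Any $\widehat G$ is accurate for at most one of them.

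We consider two admissible data errors. The first rounds each output to a grid of spacing $c\eps^A$. For a fixed value of its random seed, the method then has at most $\exp(CNPL)$ possible results. The second replaces each function $G_f(u_i)$ by its Chebyshev expansion of degree $CL$, with coefficients rounded to multiples of $c\eps^A/L$. This is accurate to $\eps^A$, because the outputs are uniformly analytic. There are at most $\exp(CL^2)$ such polynomials, so the method has at most $\exp(CNL^2)$ possible results.

In each case some seed succeeds for at least half of the systems. Hence $NPL\ge cL^{d+1}$ and $NL^2\ge cL^{d+1}$, which is the first claim.

For the second claim, choose $q\le C(NP)^{1/d}$ with $\dim\Pi_q>KNP$. On the sphere $\|p\|_{C(Q)}=\varrho_q$, the map from $p$ to the training outputs of $G_{f_0+p}$ is continuous. By the Borsuk--Ulam theorem it takes the same value at some $p$ and $-p$. Lemma~\ref{lem:est}(c) gives $\|G_{f_0+p}-G_{f_0-p}\|_2\ge c\varrho_q^{1/b}$.
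\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Let $m$ be the least integer with $2^m>n$, and write $\tilde T_j(x)=T_{j-1}(2x-1)$. Draw $f=\sum_{j\le m}a_j\tilde T_j$, with $a$ uniform on $[-\ee^{-Cm},\ee^{-Cm}]^m$. For large $C$ we have $f\in\A$ by (F1). It suffices to bound the mean squared distance from below for this random $f$ and a fixed space $\mathcal H$.

Fix $y\in[1/2,1]$. Then
\[
G_f(\xi,y)=\exp\Big(2\int_0^yf+\sum_j\xi_jv_j\Big),\qquad v_j=2^{-j}\int_0^y\tilde T_jf .
\]
Averaging over $\xi_j$, $j>m$, is a contraction in $L^2$. It maps the sections of $\mathcal H$ at $y$ into a space $\mathcal H_y$ of dimension at most $n$. It maps $G_f(\cdot,y)$ to a multiple of $\ee^{\xi\cdot v}$, where now $\xi,v\in\R^m$. By Jensen's inequality the factor is at least $\ee^{-2}$.

The linear map $a\mapsto v$ is $\operatorname{diag}(2^{-j})$ times the Gram matrix of the $\tilde T_j$ on $[0,y]$. Its determinant is at most $1$. Its inverse has norm at most $\ee^{Cm}$, because a polynomial of degree less than $m$ is bounded on $[0,1]$ by $\ee^{Cm}$ times its norm in $L^2(0,1/2)$. So $v$ has density at least $1$ on $[-\tau,\tau]^m$, with $\tau=\ee^{-Cm}$.

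By the Schmidt--Eckart--Young theorem, the mean squared distance to $\mathcal H_y$ is at least $\ee^{-4}\sigma_{n+1}^2$. Here $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values of the kernel $\ee^{\xi\cdot v}$, for uniform $\xi$ and Lebesgue measure on $[-\tau,\tau]^m$.

This kernel is the $m$th tensor power of the kernel for $m=1$. Compress the latter to the spans of $\{1,\xi\}$ and $\{1,v\}$, with these functions normalized. By parity the resulting matrix is diagonal. Both entries are at least $\tau^{3/2}/3$, since $\E\,\ee^{\xi v}\ge1$ and $\E\,\xi v\,\ee^{\xi v}\ge v^2/3$. Hence
\[
\sigma_{n+1}\ge\sigma_{2^m}\ge(\tau^{3/2}/3)^m\ge\ee^{-Cm^2}.
\]
Integrating over $y\in[1/2,1]$ and using $m\le C\log n$ completes the proof.
\end{proof}

\section{The diffusion-reaction equation}\label{app:pde}

We prove Theorem~\ref{thm:pde}. Here $z_f=G_f$ and $y=(x,t)$. Let $\mathcal S(t)$ be the Dirichlet heat semigroup, which is positive and contractive in $L^2$ and $L^\infty$. We now define
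\[
Jv(\cdot,t)=\int_0^t\mathcal S(t-t')|v(\cdot,t')|\,dt' ,
\]
so that \eqref{eq:young} still holds. The linearized equation is
\begin{equation}\label{eq:pdelin}
w_t=Dw_{xx}+f'(s)w+h(s),
\end{equation}
with zero initial and boundary values.

It suffices to prove Lemmas~\ref{lem:est} and \ref{lem:key} in this setting. Indeed, Lemma~\ref{lem:loc} uses only Lemma~\ref{lem:est}(a). Theorems~\ref{thm:gen} and \ref{thm:opt} use only these lemmas and \eqref{eq:young}. For $d=1$, the first claim of Theorem~\ref{thm:lower} reduces to $NP\ge cL$, so only the first of the two data errors is needed.

We use standard parabolic estimates \cite{lsu}, which are uniform in $f\in\F$, $h\in2\A$ and the input. The solution $s$ is H\"older continuous on the square, Lipschitz in $x$, and Lipschitz as a function of $u$ in the maximum norm. On each interior square $\Sigma_\tau=[\tau,1-\tau]^2$, both $s$ and $w$ are bounded in $C^l$ for every $l$. We also use that balls of a fixed radius in the compact coefficient space have probability bounded below.

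Subtract the equations for the inputs $\pm\varphi_1$, and integrate against a compactly supported test function that is not orthogonal to $\varphi_1$. This gives $\|G_f\|_\infty\ge a_0$ for all $f\in\F$, with a constant $a_0>0$.

\begin{proof}[Proof of Lemma~\ref{lem:est} for \eqref{eq:pde}]
The proofs of (a) and (b) are unchanged, with $\partial_t-D\partial_x^2$ in place of the time derivative and the comparison principle in place of Gronwall's inequality.

For (c), the solution $s=G_f(u)$ satisfies $\max|s|\ge a_0/2$ on a set of inputs of probability at least $c$. For one of these inputs, the norm of $e(u)$ in $L^2([0,1]^2)$ is at most $C\|e\|_2$. Since $s$ vanishes at $x=0$, its values on $\Sigma_\tau$ fill an interval of length at least $a_0/4$ if $\tau$ is a small constant. The Gagliardo--Nirenberg inequality and the interior bounds give $\|e(u)\|_{C^2(\Sigma_\tau)}\le C\|e\|_2^{1/2}$. From
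\[
h(s)=e_t-De_{xx}-\big(\tilde f(\tilde s)-\tilde f(s)\big)
\]
we get $|h|\le C\|e\|_2^{1/2}$ on that interval. Lemma~\ref{lem:small} on $Q$ and (F2) give (c).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key} for \eqref{eq:pde}]
Let $I=[s^-,s^+]$ be the range of $G_*$ over all inputs and locations. It contains $0$ and has length at least $a_0$. Let $\theta_1=\sqrt\theta$, and choose $l$ with $1-2/l\ge\theta_1$. By Lemma~\ref{lem:small}, after rescaling $I$ to $[0,1]$, there is a constant $\sigma>0$ with the following property for $h\in2\A$. If $|h|\le\eta_1$ on $I$ outside a set of measure $6\sigma$, then $\max_I|h|\le C\eta_1^{\theta_1}$.

By uniform continuity there are constants $\tau,\alpha>0$, a set of inputs of probability at least $2\alpha$, and a square $\Sigma\subset\Sigma_\tau$ of side $\tau$, such that for these inputs
\[
G_*(u)\ge s^+-\sigma\ \text{ on }\Sigma,\qquad|G_*(u)|\le\sigma\ \text{ on the line }x=\tau .
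\]
With probability at least $1-\ee^{-cN}$, at least $\alpha N$ training inputs belong to this set.

Let $\beta$ be a small constant, chosen below. Apply Lemma~\ref{lem:loc} with $\alpha\beta$ in place of $\beta$ and $q=\lfloor c_1NP\rfloor$. Given $h$, let $w$ and $\eta$ be as in that lemma; we may assume $\eta\le1$. For one of the $\alpha N$ inputs, we have $|w|\le\eta$ outside a set of area $\beta$. We fix this input and let $s$ be its solution.

Tile $\Sigma_\tau$ by squares of side $\ell$ comparable to $\eta^{1/l}$. Call a tile good if $|w|\le\eta$ on at least half of it. The other tiles have total area at most $2\beta$. On a good tile, $w$ differs by at most $C\ell^l\le C\eta$ from its Taylor polynomial of degree $l-1$. A polynomial of fixed degree is bounded on a square by a constant times its maximum on any subset of half the area \cite{brudnyi}. So the Taylor polynomial is at most $C\eta$ on the tile. By Markov's inequality for polynomials and Taylor's theorem, the derivatives of $w$ up to order two are at most $C\eta/\ell^2$ there. By \eqref{eq:pdelin},
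\[
|h(s)|\le\eta_1:=C\eta^{\theta_1}\qquad\text{on every good tile}.
\]

By Fubini's theorem, there is a time $t$ in the time range of $\Sigma$ at which the points $x\in[\tau,1-\tau]$ outside good tiles have measure at most $2\beta/\tau$. The Lipschitz function $x\mapsto s(x,t)$ passes from a value at most $\sigma$ to a value at least $s^+-\sigma$. Hence $|h|\le\eta_1$ on $[0,s^+]$ outside a set of measure $2\sigma+C\beta/\tau$, which is at most $3\sigma$ for small $\beta$.

The same argument applies to $[s^-,0]$. Therefore $\max_I|h|\le C\eta^{\theta}$, and Lemma~\ref{lem:est}(a) gives $\|w\|_\infty\le C\eta^\theta$.
\end{proof}

\end{document}
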